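# Speeding up linear programming beyond matrix multiplication when subdeterminants are small

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a randomized algorithm that exactly solves a linear program with integer data and a nonempty bounded feasible region in $\tilde O(m^{2+\epsilon}\ell L)$ arithmetic operations on $\tilde O(L)$-bit numbers, for any fixed $\epsilon>0$. Here $m$ is the number of constraints, $L$ is essentially the logarithm of the largest subdeterminant of the data, and $\ell\le L$ is the same quantity for the constraint matrix alone. This algorithm uses no fast matrix multiplication. A variant that does use it beats the best known bound $m^{\omega+o(1)}L$ by a polynomial factor, provided that there are $\Theta(m)$ variables, $\ell\le m^{1-\delta}$ for a fixed $\delta>0$, and the matrix multiplication exponent $\omega$ exceeds 2. There is no gain for generic dense matrices, whose $\ell$ is larger. The key step recovers a matrix with small subdeterminants exactly from $\tilde O(\ell)$ matrix-vector products.

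## 1. Introduction

Our subject is the linear program

$$\max\ c^Tx\quad\text{s.t.}\quad Ax\ge b,$$

with $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and $c\in\mathbb Z^n$. The feasible region is taken to be nonempty and bounded, so $m\ge n$ and $A$ has rank $n$. Write $\det_{\max}$ for the largest absolute value of a minor of $\begin{bmatrix}c^T&0\\A&b\end{bmatrix}$, and $\Delta$ for the same quantity for $A$ alone. Put

$$L=\lceil\log_2(1+\det{}_{\max})+\log_2(m+n)\rceil,\qquad \ell=\lceil\log_2(1+\Delta)+\log_2(m+n)\rceil .$$

The algorithm is given these numbers, and upper bounds with $\ell\le L$ will do. The notation $\tilde O$ hides powers of $\log(mL)$. An arithmetic operation is an addition, subtraction, multiplication, comparison, division with remainder or extended gcd of $\tilde O(L)$-bit integers. Each takes $\tilde O(L)$ bit operations.

After Karmarkar's work [15], Vaidya obtained a bound of $O(m^3L)$ operations [24], and then $O(m^{1.5}nL)$ by introducing fast matrix multiplication [25]. Cohen, Lee and Song [8] reached $m^{\omega+o(1)}L$ for the values of $\omega$ then known; see also [3, 14]. Jiang, Kyng and Zöcklein [13] recently proved this bound for every value of $\omega$. A recent preprint gives $\omega\le 9/4$ [21], and another gives a bound independent of $L$ but of far higher degree [27]. The factor $m^\omega$ is usually regarded as the natural limit, because it is the known cost of solving one linear system. We show that the parameter $L$, which already appears in these bounds, allows us to go below it.

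**Theorem.** Fix $\epsilon>0$, and fix $\theta$ with $\omega<\theta\le3$. For the linear program above, a randomized algorithm finds an optimal vertex with probability at least $2/3$ within either of the following numbers of arithmetic operations:

(a) $\tilde O(m^{2+\epsilon}\ell L)$, without fast matrix multiplication;

(b) $\tilde O\big((mnk^{\theta-2}+m^{2+\epsilon}\sqrt{n/k}\,)L\big)$, for any integer $k$ with $\ell\le k\le n$.

In Vaidya's parameters, (a) is $\tilde O(m^{2+\epsilon}L^2)$. Suppose $m=O(n)$. Then the exponent 2 is that of the number of entries of $A$. If $\omega>2$ and $\ell\le m^{1-\delta}$, then (b) with $k=m^{1-\delta'}$ and $\delta'$ small is polynomially below $m^\omega L$. If $\omega\le9/4$ and $\ell\le n$, the two parts together give

$$\tilde O\big(m^{2+\epsilon}\min\{\ell,\ \max\{m^{1/6},\ell^{1/4}\}\}\,L\big).$$

In [13] the only step of an iteration that costs more than $\tilde O(m^2)$ is forming an orthogonal projection. Three ideas remove this step.

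- Reducing the duality gap by a constant factor needs only a crude solution of a system of inequalities. Any oblique projection, such as a simplex tableau, can be used to write this system down.
- The system can be solved in about $m^2\gamma$ operations, where $\gamma$ is a factorization norm of the projection. Small minors give a tableau with small $\gamma$.
- The tableau can be computed without multiplying large matrices. Vaidya [25] stores an inverse as an expression that can be applied to vectors. We turn such an expression back into the exact matrix after $\tilde O(\ell)$ applications. This is possible because small minors force both a fast decay of singular values and a known grid for the entries.

Some consequences follow.

*Bounded subdeterminants.* If $\Delta\le 2^{\mathrm{polylog}\,m}$, the bound is $\tilde O(m^{2+\epsilon}L)$, whatever $b$ and $c$ are. No decomposition theorem for such matrices is needed.

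*Side constraints.* Append $t\ge1$ arbitrary rows or columns, with entries of magnitude at most $\beta$, to a totally unimodular matrix. Laplace expansion gives $\ell=O(t\log(m\beta))$, so the bound is $\tilde O(m^{2+\epsilon}tL\log(2\beta))$.

*Matrix inversion.* Lemma 3.1.1 computes the inverse and determinant of a nonsingular $n\times n$ integer matrix in $\tilde O(n^2\ell^{\theta-2})$ operations on $\tilde O(\ell)$-bit numbers.

The closest work is [13]. We share its long steps, and its use of the classical $\ell_1$ stability of the central path [26]. Our iteration, however, is a rescaling in the manner of Chubanov [6] and never recenters. The link between minors and factorization norms comes from [19]. The recovery procedure combines online matrix prediction [12] with random projections of the kind used for Smith forms [11]. The inequalities are solved by a nested version of the mirror-prox method [20], as relaxed in [5]. Low-rank structure has been used for games in [16], and recursively for linear systems in [10].

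The result has limits. A generic dense matrix has $\ell=\Omega(n)$, and then we gain nothing. We do not exploit sparsity. When $m$ is much larger than $n$, the bound $\tilde O((mn+n^{2.5})L)$ of [4] is better.

Section 2 describes the algorithm for an arbitrary choice of projection. Section 3 implements it and proves the Theorem.

## 2. A generic rescaling algorithm

We first make the optimum unique, as in [17]. Let $U=2^L$. The coordinates of a vertex have numerators and a common denominator of magnitude at most $U$. Replace $c$ by $4nU^8c+r$, where the $r_j$ are independent and uniform in $\{1,\dots,U^5\}$. Distinct values of $c^Tx$ at vertices differ by at least $U^{-2}$, and $|r^Tx|\le nU^6$. So a vertex optimal for the new objective is optimal for the old one.

The optimal value is a convex piecewise linear function of $r_j$. Its slopes are among the at most $3U^2$ values that $x_j$ takes at vertices. Unless $r_j$ is a breakpoint, all optimal vertices agree in $x_j$. Hence the optimum $x^*$ is unique, except with probability $3n/U^3<1/10$.

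Let $s^*=Ax^*-b$. Its nonzero entries are at least $1/U$. A dual optimum is a vector $y^*\ge0$ with $A^Ty^*=-c$ and $(s^*)^Ty^*=0$. If $s_i^*=0$, strict complementarity gives a dual optimum with $y^*_i>0$. Taking a vertex of the dual optimal face, plus an integral extreme ray if necessary, we get one with $y_i^*\ge1/U$ and entries at most $2^{O(L)}$. Fix a power of two $M=2^{O(L)}$ that bounds $\|s^*\|_1+\|y^*\|_1$ for all these choices. Call a dual optimum *short* if it obeys this bound.

For $0<\mu\le M^2$ let $\nu=\mu/M$. A *$\mu$-pair* is a pair $(s,y)$ with $s=Ax-b+\nu\mathbf 1$ for some $x$, and with $A^T(y-\nu\mathbf 1)=-c$. Its *gap* is $s^Ty$. Two $\mu$-pairs satisfy $(s-s')^T(y-y')=0$, that is,

$$s^Ty'+s'^Ty=s^Ty+s'^Ty'.\tag{1}$$

In particular the gap of their midpoint is the average of their gaps.

Let $F(\mu)$ be the set of nonnegative $\mu$-pairs with gap at most $5m\mu$. A short $y^*$ gives the positive $\mu$-pair $(s^*+\nu\mathbf 1,y^*+\nu\mathbf 1)$, whose gap is at most $\nu M+m\nu^2\le2m\mu$. Since a positive pair exists, so does the *central* pair, which is positive and has $s_iy_i=\mu$ for all $i$.

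Let $C=4096$ and $\xi=1/(8C)$. Call a positive vector $d$ *valid at $\mu$* if

$$\sum_i\,(s_i/d_i+d_iy_i)\le Cm\sqrt\mu\qquad\text{for all }(s,y)\in F(\mu).$$

The algorithm starts with $\mu=M^2$ and $d=\mathbf 1$. An iteration consists of four steps.

1. Set $\mu:=\mu/4$. Scale $\mu$-pairs by $\bar s_i=s_i/(d_i\sqrt\mu)$ and $\bar y_i=d_iy_i/\sqrt\mu$. Compute a matrix $\Pi=\Pi^2$ whose range is the column space of $\bar A=\mathrm{diag}(d)^{-1}A$.
2. Take any scaled $\mu$-pair $(s^0,y^0)$, and put $s^1=(I-\Pi)s^0$ and $y^1=\Pi^Ty^0$. For $u,v\in\mathbb R^m$ write $\tilde s=\Pi u+s^1$ and $\tilde y=(I-\Pi^T)v+y^1$.
3. Find $u,v\ge0$ with $\|u\|_1+\|v\|_1\le4Cm$ that violate none of the following inequalities by more than $\xi$:
$$\tilde s\ge0,\qquad\tilde y\ge0,\qquad\tilde s+\tilde y\ge2\cdot\mathbf 1,\qquad (u^Ty^1+v^Ts^1)/m\le1 .$$
4. Put $\sigma=\tilde s+2\xi\mathbf 1$ and $\tau=\tilde y+2\xi\mathbf 1$. Multiply each $d_i$ by a power of two $e_i$ that is within a factor 2 of $\sqrt{\sigma_i/\tau_i}$.

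The algorithm halts when $Cm\sqrt\mu<1/U$. It then computes the *greedy basis* $B$, by scanning the rows of $A$ in order of increasing $d_i$ and keeping each row that is independent of those already kept. It returns $A_B^{-1}b_B$.

**Iterations Lemma.** The system in Step 3 always has an exact solution, and $d$ is valid at $\mu$ after every iteration. The algorithm returns $x^*$ after $O(L)$ iterations.

*Proof.* Apply (1) to a pair in $F(\mu)$ and to $(s^*+\nu\mathbf 1,y^*+\nu\mathbf 1)$. This gives

$$\nu(\|s\|_1+\|y\|_1)\le7m\mu .\tag{2}$$

So $d=\mathbf 1$ is valid at $M^2$.

Next take $(s,y)\in F(\mu/4)$. Adding $\frac34\nu\mathbf 1$ to both vectors gives a $\mu$-pair. By (2) at $\mu/4$, its gap is at most $(\frac54+\frac{21}4+1)m\mu\le8m\mu$. Its midpoint with $(s^*+\nu\mathbf 1,y^*+\nu\mathbf 1)$ therefore lies in $F(\mu)$. So $(s,y)$ is coordinatewise at most twice a pair in $F(\mu)$. Consequently, if $d$ was valid before Step 1, then after it

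$$\|\bar s\|_1+\|\bar y\|_1\le4Cm\qquad\text{for all }(s,y)\in F(\mu).\tag{3}$$

For all $u,v$, the pair $(\tilde s,\tilde y)$ is a scaled $\mu$-pair, and $\tilde s^T\tilde y=u^Ty^1+v^Ts^1$. If $(u,v)$ is itself a scaled $\mu$-pair, then $(\tilde s,\tilde y)=(u,v)$. The scaled central pair has $\bar s_i\bar y_i=1$ and obeys (3), so it solves the system exactly.

For the computed solution, $\sigma_i,\tau_i\ge\xi$ and $\sigma_i+\tau_i\ge1$. Hence $\sqrt{\sigma_i\tau_i}\ge1/(4\sqrt C)$. By (1) and (3), every pair in $F(\mu)$ has

$$\tau^T\bar s+\sigma^T\bar y\le2m+5m+2\xi\cdot4Cm=8m .$$

Therefore

$$\sum_i(\bar s_i/e_i+e_i\bar y_i)\le\sum_i\frac{2(\tau_i\bar s_i+\sigma_i\bar y_i)}{\sqrt{\sigma_i\tau_i}}\le64\sqrt C\,m=Cm ,$$

and the new $d$ is valid.

At termination, validity gives $s_i^*/d_i<1/U$ and $d_iy_i^*<1/U$ for every short $y^*$. So $d_i>1$ when $s_i^*>0$, and $d_i<1$ when $s_i^*=0$. The rows tight at $x^*$ have rank $n$, so $B$ consists of such rows. ■

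## 3. Bounding the number of arithmetic operations

Let $\|\cdot\|_*$ denote the sum of the singular values $\sigma_1\ge\sigma_2\ge\cdots$, and write $D_p=\mathrm{diag}(p)$. Define

$$\gamma(G)=\max\ \|D_p^{1/2}GD_q^{1/2}\|_*,$$

where $p$ and $q$ range over probability vectors. This is the factorization norm $\gamma_2$, but we need only the following immediate properties.

- It is a norm, and it does not increase when $G$ is transposed or when rows or columns are deleted, repeated or negated.
- It lies between the largest magnitude of an entry and the largest Euclidean length of a row.
- It equals the former when all rows are equal.

Section 3.1 computes the greedy basis and its tableau. Section 3.2 derives from them a projection with small $\gamma(\Pi)$. Section 3.3 carries out Step 3 in $\tilde O(m^{2+\epsilon}\gamma(\Pi))$ operations, and Section 3.4 treats precision.

"With high probability" means with failure probability $(mL)^{-c_0}$, for a constant $c_0$ as large as we like. We use the Johnson–Lindenstrauss estimate [1]: multiplying polynomially many vectors by $\tilde O(\eta^{-2})$ random sign vectors gives, with high probability, all their inner products to within $\eta$ times the product of the lengths. We also need two elementary lemmas. The first is a form of the argument in [19], and the second follows [7].

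**Spectrum Lemma.** Suppose every minor of $X$ is at most $2^\ell$ in magnitude, and let $\bar X=D_p^{1/2}XD_q^{1/2}$. Then $\sigma_i(\bar X)\le6/i$ for all $i\ge\ell$.

*Proof.* By the Cauchy–Binet formula,

$$\sigma_i^{2i}\le\sum_{|I|=|J|=i}\det(\bar X_{IJ})^2\le4^\ell/(i!)^2 .$$

Now use $i!\ge(i/e)^i$. ■

**Sampling Lemma.** Let $X'$ be a random matrix with $k+1$ exchangeable rows, let $r$ be its last row, and let $X$ consist of the others. Put $\alpha=r^T(\zeta I+X^TX)^{-1}r$, where $\zeta>0$. Then

$$\mathbb E\,\frac{\alpha}{1+\alpha}=\frac1{k+1}\,\mathbb E\sum_i\frac{\sigma_i(X')^2}{\sigma_i(X')^2+\zeta}.$$

*Proof.* By the Sherman–Morrison formula, $\alpha/(1+\alpha)=r^T(\zeta I+X'^TX')^{-1}r$. Average this over the rows of $X'$. ■

### 3.1. Precomputations

In this section $\theta=3$ is allowed and stands for ordinary matrix multiplication. Call a matrix *$\rho$-integral* if $\rho\le\Delta$ is a positive integer and $\rho$ times each minor is an integer of magnitude at most $\Delta$.

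**Lemma 3.1.1.** For any order of the rows of $A$, the greedy basis $B$, $\det A_B$, $A_B^{-1}$ and $AA_B^{-1}$ can be computed with high probability in $\tilde O(mn\ell^{\theta-2})$ operations.

**Lemma 3.1.2.** Let $X$ be an unknown $\rho$-integral $n_1\times n_2$ matrix, with $\rho$ known and $n_1,n_2\le m$. With high probability, $X$ can be found exactly from $\tilde O(1)$ products of $X$ or $X^T$ with matrices of $\tilde O(\min\{\ell,n_1,n_2\})$ columns, using $\tilde O(n_1n_2\ell^{\theta-2})$ further operations.

*Proof of Lemma 3.1.1.* Suppose $A_{IJ}$ is nonsingular and $\rho=|\det A_{IJ}|$. By the formulas of Schur and Jacobi, the Schur complement of $A_{IJ}$ and the matrix $A_{IJ}^{-1}$ are $\rho$-integral, and so are their submatrices. Likewise $AA_B^{-1}$ is $|\det A_B|$-integral.

We eliminate recursively. A call receives $a$ consecutive rows $X$ of the current Schur complement, with eliminated columns kept as zeros, and the determinant of the pivots so far. It returns the greedy row set $I$ of $X$, a column set $J$ with $X_{IJ}$ nonsingular, and the determinant and inverse of $X_{IJ}$.

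For one row this is trivial. Otherwise split the rows into halves $X_1,X_2$, and obtain $I_1,J_1$ from a call on $X_1$. Recover the Schur complement

$$X_2-(X_2)_{\cdot,J_1}\,X_{I_1J_1}^{-1}\,X_{I_1,\cdot}$$

by Lemma 3.1.2, and make a second call on it. The block inversion formula now expresses $X_{IJ}^{-1}$ through a constant number of explicit matrices. This inverse is a submatrix of the inverse of the whole pivot block of $A$, so Lemma 3.1.2 recovers it too.

Every explicit factor above fits in an $a\times n$ array. So each product requested by Lemma 3.1.2 costs $\tilde O(an\ell^{\theta-2})$ operations. Summing over the $O(\log m)$ levels gives the bound. One more application of Lemma 3.1.2 gives $AA_B^{-1}$. ■

*Proof of Lemma 3.1.2.* If $\min\{n_1,n_2\}\le\ell$, multiply by an identity matrix. Otherwise we proceed in four stages.

*Fractional parts.* The columns of $X$ generate a finite group modulo $\mathbb Z^{n_1}$. Its order divides $\rho$, because the maximal minors of $[X\ I]$ are multiples of $1/\rho$. Choose $R_1$ of size $n_2\times t$ and $R_2$ of size $t\times n_1$ with entries uniform modulo $\rho$, where $t=\ell+O(\log(mL))$.

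Each nontrivial character of the group is trivial on all columns of $XR_1$ with probability at most $2^{-t}$. Each nonzero element is killed by $R_2$ with probability at most $2^{-t}$. So with high probability $XR_1$ generates the group and $R_2$ is injective on it. Then the congruence

$$(\rho R_2XR_1)Y\equiv\rho R_2X\pmod\rho$$

has a solution, and every solution makes $X-XR_1Y$ integral. We solve it using a Smith form with multipliers, which for a $t\times t$ matrix modulo $\rho$ costs $\tilde O(t^\theta)$ operations [23, Chapter 7]. We now know every entry of $X$ modulo 1.

*Reduction to a large rectangle.* The last two stages do the following. Given probability vectors $p,q$ with entries at least $m^{-O(1)}$, they find sets $I,J$ with $p(I),q(J)\ge5/6$, together with the exact submatrix $X_{IJ}$.

This suffices. Start with unit weights, and after each call multiply by 4 the weights of the rows outside $I$ and the columns outside $J$. The total weight on each side grows by a factor of at most $3/2$ per call. After $T=O(\log m)$ calls we have $2^T>m(3/2)^T$, so every row and every column has been left out fewer than $T/2$ times. Hence every entry has been found.

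*Removing the large singular values.* Let $\bar X=D_p^{1/2}XD_q^{1/2}$, $\zeta=3600/\ell$ and $Q=\bar X\Omega$, where $\Omega$ has $100\ell$ random sign columns. For one more sign vector $g$, let $\alpha=g^T\bar X^T(\zeta I+QQ^T)^{-1}\bar Xg$. The two preliminary lemmas give

$$\mathbb E\frac{\alpha}{1+\alpha}\le\frac1{100}+\frac1\zeta\sum_{i>\ell}\sigma_i(\bar X)^2\le\frac1{50}.$$

For fixed $Q$ we have $\mathbb E_g\alpha^2\le3(\mathbb E_g\alpha)^2$. By the Paley–Zygmund inequality, $\mathbb E_g\alpha>2$ forces $\mathbb E_g[\alpha/(1+\alpha)]\ge1/24$. So with probability at least $1/2$,

$$\mathbb E_g\alpha=\mathrm{tr}\ \bar X^T(\zeta I+QQ^T)^{-1}\bar X\le2 .$$

Adding columns to $\Omega$ only lowers this trace, so $\tilde O(\ell)$ columns achieve the bound with high probability. Compute

$$\bar Y=Q(\zeta I+Q^TQ)^{-1}Q^T\bar X .$$

The remainder $E=\bar X-\bar Y=\zeta(\zeta I+QQ^T)^{-1}\bar X$ has $\|E\|_F^2\le2\zeta$ and $\sigma_i(E)\le\sigma_i(\bar X)$. Hence

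$$\|E\|_*\le\sqrt{2\zeta\ell}+\sum_{i>\ell}\sigma_i(\bar X)\le\Gamma,\qquad\Gamma=O(\log m).$$

*Learning the remainder.* Let $\delta$ be a small constant divided by $\log m$, and let $\eta=\delta/(32\Gamma)$. We construct matrices $V_1,V_2,\dots$ of spectral norm at most 1. In round $t$, let $W$ be the matrix

$$\exp\Big(\eta\sum_{s<t}\begin{bmatrix}0&V_s\\V_s^T&0\end{bmatrix}\Big)$$

divided by its trace, and let $Z_t$ be $2\Gamma$ times its upper right block. The regret bound for matrix multiplicative weights [2], together with $\|E\|_*\le\Gamma$, gives

$$\sum_{t\le T}\langle V_t,E-Z_t\rangle\le\Gamma\big(\eta T+\ln(2m)/\eta\big).$$

Each round will either find the rectangle or produce $V_t$ with $\langle V_t,E-Z_t\rangle\ge\delta/16$. So there are only $\tilde O(1)$ rounds.

The round's guess for $X$ is $\tilde X=D_p^{-1/2}(\bar Y+Z_t)D_q^{-1/2}$. Apply $W^{1/2}$ to $\tilde O(1)$ sign vectors, using a Taylor polynomial of degree $\tilde O(1)$. This estimates every $W_{ij}$ to within $(\delta/64\Gamma)\sqrt{W_{ii}W_{jj}}$.

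Discard each row whose estimated diagonal entry exceeds $p_i/\delta$, and treat the columns likewise. This loses mass at most $2\delta$ on each side, and on the remaining rectangle we know $\tilde X$ to within $1/16$. Round each entry to the nearest number congruent to $X_{ij}$ modulo 1, and call the result $\hat X$. Then $R=X-\hat X$ is integral and $|\hat X_{ij}-\tilde X_{ij}|\le5/8$. Therefore

$$R_{ij}(X-\tilde X)_{ij}\ge\tfrac38R_{ij}^2 .\tag{4}$$

We can multiply $R$ and $R^T$ by vectors. So we can estimate to within 10% the following sums over the current rectangle: the row sums $\sum_jq_jR_{ij}^2$, the column sums $\sum_ip_iR_{ij}^2$, and the total $\sum p_iq_jR_{ij}^2$. Let $\Phi$ be the estimate of the total.

If $\Phi=0$, then $X=\hat X$ on the rectangle and we are done. Otherwise discard the rows and columns whose estimated sums exceed $\Phi/\delta$, again losing mass at most $2\delta$ on each side. If the new estimate of the total is below $\Phi/2$, repeat. By (4) the total starts at $O(\Gamma^2)$, and it is at least $m^{-O(1)}$ unless it is zero. So there are $O(\log m)$ repetitions, and the round discards mass at most $1/6$ on each side.

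If the estimate does not halve, the remaining total is at least $\Phi/3$. Take

$$V_t=\frac{\delta}{2\Phi}D_p^{1/2}RD_q^{1/2}$$

on the remaining rectangle, and zero elsewhere. All row and column sums are at most $2\Phi/\delta$, and $|R_{ij}|\le R_{ij}^2$, so the Schur test gives $\|V_t\|\le1$. By (4), $\langle V_t,E-Z_t\rangle\ge\delta/16$.

Applying $V_t$ takes one product with $X$ and one with the stored matrix $\hat X$. So this stage uses $\tilde O(1)$ matrix-vector products and $\tilde O(n_1n_2)$ other operations. ■

### 3.2. Choosing the projection

Let $B$ be the greedy basis for $d$, and let $T=\bar A\bar A_B^{-1}$. The greedy basis maximizes $\prod_{i\in B}d_i^{-1}$ over all bases, and $|\det A_B|\ge1$. Hence

$$|\det\bar A_{B'}|\le\Delta\,|\det\bar A_B|\qquad\text{for every basis }B'.\tag{5}$$

Up to sign, each nonzero minor of $T$ is a ratio $\det\bar A_{B'}/\det\bar A_B$. So the Spectrum Lemma applies to $T$.

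**Lemma 3.2.1.** Given $T$, a projection with $\gamma(\Pi)=O(\min\{\sqrt\ell+\log m,\sqrt n\})$ can be computed in $O(mn\ell+m^2)$ operations.

**Lemma 3.2.2.** Given $T$ and $\ell\le k\le n$, a projection with $\gamma(\Pi)=O(\sqrt{n/k})$ can be computed with high probability in $\tilde O(mnk^{\theta-2}+m^2)$ operations.

*Proof of Lemma 3.2.1.* As in [18], pivot on any entry of $T$ whose magnitude exceeds 2, until there is none. A pivot costs $O(mn)$ operations and more than doubles $|\det\bar A_B|$. So (5) stays true, and there are at most $\ell$ pivots.

Put $\Pi u=Tu_B$. The rows of $T$ have length at most $2\sqrt n$. The first $\ell$ singular values of $D_p^{1/2}TD_q^{1/2}$ sum to at most $\sqrt\ell$ times its Frobenius norm, which is at most 2. The others sum to $O(\log m)$. ■

*Proof of Lemma 3.2.2.* Let $t_i$ be the rows of $T$, and let $\zeta=576n/k$. We grow a set $S$ disjoint from $B$, starting with $S=\emptyset$. Put $H=I+T_S^TT_S$, and call row $i$ *bad* if $t_i^TH^{-1}t_i>2\zeta$. Rows in $B\cup S$ are not bad, and enlarging $S$ creates no bad rows.

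If at most $16k$ rows are bad, add them all to $S$. Otherwise add $16k$ random bad rows, drawn without replacement. By the Spectrum Lemma, a matrix $X'$ formed from $16k+1$ rows of $T$ has $\sigma_i(X')^2\le36(16k+1)n/i^2$ for $i\ge k$. The right side in the Sampling Lemma is therefore at most

$$\frac1{16}+\frac{36n}{k\zeta}=\frac18 .$$

So a further random bad row has $\alpha\le1$ with probability at least $3/4$. In that case its new value of $t_i^TH^{-1}t_i$ is at most $\zeta\alpha\le\zeta$. After $\tilde O(1)$ rounds, with high probability no row is bad.

Put $\Pi u=TH^{-1}T_{B\cup S}^T\,u_{B\cup S}$. Since $T_{B\cup S}^TT_{B\cup S}=H$, this is a projection onto the column space of $T$. Its $i$th row has squared length $t_i^TH^{-1}t_i\le2\zeta$. By the Woodbury formula, $TH^{-1}$ and $\Pi$ are obtained from an inverse of order $\tilde O(k)$ and from products in which one dimension is $\tilde O(k)$. ■

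### 3.3. Solving the inequalities

Here $\tilde O$ hides only powers of $\log m$, and high probability means $1-m^{-c_0}$. We assume that $m$ exceeds a constant depending on $\epsilon$; for smaller $m$, exact products can be used throughout.

**Lemma 3.3.1.** Let $G$ be an explicit matrix with $O(m)$ rows and columns, and let $\gamma(G)\le\gamma$. Suppose $Gw\ge g$ has a solution with $w\ge0$ and $\|w\|_1\le R$, and that $1\le\gamma R/\xi\le m^2$. Then with high probability we can find $w\ge0$ with $\|w\|_1\le R$ and $Gw\ge g-\xi\mathbf 1$ in $O(m^{1+\epsilon}\gamma R/\xi)$ operations.

This completes the count. In Step 3 we have $s^1=(I-\Pi)\bar s$ and $y^1=\Pi^T\bar y$ for the scaled central pair. By (3), their entries are $O(m\gamma(\Pi))$. So the coefficient matrix has norm $O(\gamma(\Pi))$, and Step 3 costs $O(m^{2+\epsilon}\gamma(\Pi))$ operations. We check the answer and repeat up to $O(\log(mL))$ times. Step 2 costs $O(m^2)$ operations, since $A_B^{-1}$ supplies $y^0$.

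There are $O(L)$ iterations. Lemma 3.1.1 with $\theta=3$ and Lemma 3.2.1 give part (a) of the Theorem. Lemmas 3.1.1 and 3.2.2 give part (b).

To prove Lemma 3.3.1, we consider *games* $\min_p\max_qp^TGq$ over probability vectors, with $\gamma(G)\le1$. The *size* $N$ of a game is its number of rows plus columns. A *product with error $\eta$* takes a vector $h$ and returns $Gh$, or $G^Th$, to within $\eta\|h\|_1$ in every coordinate. Let $K=\lceil m^{\epsilon/4}\rceil$.

**Lemma 3.3.2.** Suppose that, for each $\eta\le1$, a product with error $\eta$ costs at most $\kappa N/\eta$ operations, where $\kappa\ge1$. Then for $m^{-3}\le\lambda\le1$ the game can be solved to duality gap $\lambda$ in $\tilde O(K\kappa N/\lambda)$ operations.

**Lemma 3.3.3.** A product with error $\eta$ can be computed with high probability using $\tilde O(N/\eta+1/\eta^2)$ operations and $\tilde O(1)$ games. Each game has size $\tilde O(1/\eta)$ and is solved to a gap whose reciprocal is $\tilde O(1/\eta)$.

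*Proof of Lemma 3.3.1.* Drop the rows with $g_i<-\gamma R$, which hold automatically. The others have $|g_i|\le\gamma R$. The game with matrix

$$\big(R\,[G\ \ 0]-g\mathbf 1^T\big)/(2\gamma R)$$

has nonnegative value. A solution with gap $\xi/(2\gamma R)$ gives $w$, as $R$ times $q$ with its last coordinate removed.

It remains to show that a game of size $N=O(m)$ can be solved to gap $\lambda\ge m^{-3}$ in at most $K^4N/\lambda$ operations. We use induction on $N$.

If $1/\eta\ge N/K^2$, compute products exactly, at cost $O(N^2)=O(K^2N/\eta)$. Otherwise the games in Lemma 3.3.3 have size less than $N$. By induction the product then costs $\tilde O(N/\eta+K^4/\eta^2)=\tilde O(K^2N/\eta)$. Lemma 3.3.2 now gives a total of $\tilde O(K^3N/\lambda)\le K^4N/\lambda$. Only polynomially many random events occur, so a union bound covers them all. ■

*Proof of Lemma 3.3.2.* For $w=(p,q)$ put $\mathcal Sw=(Gq,-G^Tp)$ and $\|w\|^2=\|p\|_1^2+\|q\|_1^2$. Let $D(u,w)$ be the sum of the two relative entropies, so that $D(u,w)\ge\frac12\|u-w\|^2$. The map $\mathcal S$ is skew-symmetric, and it has norm at most 1 from $\|\cdot\|$ to its dual.

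Let $f$ be a linear function plus a nonnegative multiple of $\sum w_i\ln w_i$. We describe a procedure $\mathrm{Solve}(\lambda,f,w_0)$ whose output $\hat w$ satisfies, for every pair $u$ of probability vectors,

$$f(\hat w)-f(u)+\langle\mathcal S(\hat w-w_0),\hat w-u\rangle+\tfrac\lambda8\|\hat w-w_0\|^2\le\lambda D(u,w_0).\tag{6}$$

This suffices. Take $w_0$ uniform and $f=\langle v,\cdot\rangle$, where $v$ approximates $\mathcal Sw_0$ with error $\lambda$. Then (6) bounds the duality gap by $O(\lambda\log N)$, and we adjust $\lambda$ accordingly.

If $\lambda\ge2$, return the minimizer of $f+\lambda D(\cdot,w_0)$, which has a closed form. Its optimality gives

$$f(\hat w)-f(u)\le\lambda D(u,w_0)-\tfrac\lambda2\|u-\hat w\|^2-\tfrac\lambda2\|\hat w-w_0\|^2 .$$

The bilinear term in (6) is at most $\frac12\|\hat w-w_0\|^2+\frac12\|\hat w-u\|^2$, so (6) holds.

If $\lambda<2$, put $\Lambda=K\lambda/4$, $\eta=\lambda/16$ and $\varphi=f+\frac\lambda2D(\cdot,w_0)$. For $t=0,\dots,K-1$, do the following, computing products with error $\eta$.

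1. Compute $v_t\approx\mathcal S(w_t-w_0)$.
2. Set $\hat w_t=\mathrm{Solve}(\Lambda,\varphi+\langle v_t,\cdot\rangle,w_t)$.
3. Compute $v_t'\approx\mathcal S(\hat w_t-w_t)$.
4. Let $w_{t+1}$ minimize $\varphi+\langle v_t+v_t',\cdot\rangle+\Lambda D(\cdot,w_t)$.

Return the average of the $\hat w_t$.

To verify (6), write $\alpha=\|\hat w_t-w_0\|$ and $\beta=\|\hat w_t-w_t\|$, and let $e,e'$ be the errors in $v_t,v_t'$. Add the guarantee (6) of the inner call, taken at $w_{t+1}$, to the optimality inequality for $w_{t+1}$. This gives

$$\begin{aligned}&\varphi(\hat w_t)-\varphi(u)+\langle\mathcal S(\hat w_t-w_0),\hat w_t-u\rangle+\tfrac\Lambda8\beta^2\\&\qquad\le\Lambda D(u,w_t)-(\Lambda+\tfrac\lambda2)D(u,w_{t+1})-\langle e,\hat w_t-u\rangle-\langle e',w_{t+1}-u\rangle .\end{aligned}$$

The two error terms are bounded in magnitude by

$$\eta(\alpha+\beta)(\alpha+\|u-w_0\|)\le\eta\big(2\alpha^2+\beta^2+2D(u,w_0)\big)$$

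and by $\eta\big(\beta^2/2+D(u,w_{t+1})\big)$. Substituting these bounds and the definition of $\varphi$, we obtain

$$f(\hat w_t)-f(u)+\langle\mathcal S(\hat w_t-w_0),\hat w_t-u\rangle+\tfrac\lambda8\alpha^2\le\tfrac{5\lambda}8D(u,w_0)+\Lambda\big(D(u,w_t)-D(u,w_{t+1})\big).$$

The left side is convex in $\hat w_t$, because skew-symmetry makes the bilinear term affine. Averaging over $t$ and using $\Lambda/K=\lambda/4$ proves (6).

The cost $\mathcal C$ satisfies $\lambda\,\mathcal C(\lambda)\le\tilde O(K\kappa N)+4\Lambda\,\mathcal C(\Lambda)$. The recursion has depth $O(1/\epsilon)$, and at the bottom $\Lambda\,\mathcal C(\Lambda)=\tilde O(KN)$. The bound follows. ■

*Proof of Lemma 3.3.3.* By negating columns and scaling, we may assume that the input is a probability vector $q$. Let $k=\tilde O(1/\eta)$ be large enough, let $\delta=1/(4\log_2N)$, and let $\Gamma$ be a large constant times $\log^2m$. We use sampled approximations to $G$ and correct them by further sampling.

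*Linear systems.* Let $X$ have at most $2k$ rows and columns, with $\gamma(X)\le1$, and let $\lambda\ge1$. A system in $\lambda^2I+X^TX$ or $\lambda^2I+XX^T$ reduces to one in

$$\begin{bmatrix}I&X/\lambda\\-X^T/\lambda&I\end{bmatrix}.$$

This matrix has $\gamma\le3$, and its inverse has spectral norm at most 1. For a right side $r$, the solution has $\ell_1$ norm at most $2\sqrt k\|r\|_2$. Write it as a difference of nonnegative vectors, and apply the reduction to a game from the proof of Lemma 3.3.1. One game of size $O(k)$, solved to gap $\Omega(1/k)$, makes every coordinate of the residual at most $\|r\|_2/(4\sqrt k)$. This halves the residual. So $O(\log m)$ games solve the system to accuracy $m^{-c_0}$.

*One round.* Let $p$ be uniform on the rows not yet *covered*, which initially are all the rows. Choose $s,t$ independently and uniformly from $\{k,\dots,2k-1\}$. Draw $s$ rows from $p$ and $t$ columns from $q$, all independently.

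In $G/\Gamma$, let $X$ be the sampled submatrix. Let $r_i$ be row $i$ restricted to the sampled columns, and let $z_j$ be column $j$ restricted to the sampled rows. Define

$$\tilde G_{ij}=\Gamma\,r_i^T(I+X^TX)^{-1}X^Tz_j,\qquad E=G-\tilde G .$$

Applying $\tilde G$ to any vector, or $E$ to a vector with $k$ nonzeros, costs $O(Nk)$ operations and one linear system.

For $\lambda=1,2,4,\dots$, up to the first power of two above $2k$, define

$$\alpha_i(\lambda)=r_i^T(\lambda^2I+X^TX)^{-1}r_i,\qquad\beta_j(\lambda)=z_j^T(\lambda^2I+XX^T)^{-1}z_j .$$

The first is the squared length of $\begin{bmatrix}\lambda I\\X\end{bmatrix}(\lambda^2I+X^TX)^{-1}r_i$, and the second has the same form. So $\tilde O(1)$ linear systems estimate all of them to within 10%. *Accept* a row or column if its estimate is at most $0.7/\lambda$ for every $\lambda$. We establish three facts.

(i) *Few rows and columns are rejected.* We have $\sigma^2/(\sigma^2+\lambda^2)\le\sigma/(2\lambda)$, and an $(s+1)\times t$ sample from $G/\Gamma$ has $\|\cdot\|_*\le\sqrt{(s+1)t}/\Gamma$. So for $i$ drawn from $p$, the Sampling Lemma gives $\mathbb E[\alpha_i/(1+\alpha_i)]\le1/(\lambda\Gamma)$. Hence $\alpha_i(\lambda)>1/(2\lambda)$ with probability at most $3/\Gamma$. Summing over $\lambda$, the expected mass of rejected rows is at most $\delta/100$. The same holds for columns.

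(ii) *Accepted entries of $E$ are bounded.* Every singular value $\sigma$ of $X$ satisfies

$$\frac{\sigma}{1+\sigma^2}\le3\sum_\lambda\frac{\lambda}{\lambda^2+\sigma^2}.$$

Expanding in singular vectors and using Cauchy–Schwarz gives

$$|\tilde G_{ij}|\le3\Gamma\sum_\lambda\lambda\sqrt{\alpha_i(\lambda)\beta_j(\lambda)} .$$

So for accepted $i$ and $j$ we have $|E_{ij}|\le H$, where $H=O(\Gamma\log m)$ and we take $H\ge2\Gamma$.

(iii) *They are small on average.* We telescope as in correlation rounding [22]. Let $\phi(s,t)=\mathbb E\ln\det(I+X^TX)$ for given sample sizes $s,t$. Adjoin a row $i$ drawn from $p$ and a column $j$ drawn from $q$. The Schur complement of $\begin{bmatrix}I&X\\-X^T&I\end{bmatrix}$ in the enlarged matrix of the same form is

$$\begin{bmatrix}1+\alpha_i(1)&E_{ij}/\Gamma\\-E_{ij}/\Gamma&1+\beta_j(1)\end{bmatrix}.$$

Therefore

$$\phi(s+1,t+1)-\phi(s+1,t)-\phi(s,t+1)+\phi(s,t)=\mathbb E\ln\Big(1+\frac{E_{ij}^2/\Gamma^2}{(1+\alpha_i(1))(1+\beta_j(1))}\Big).$$

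These differences are nonnegative. Their sum over $0\le s,t<2k$ is $\phi(2k,2k)$, which is at most $2k/\Gamma$ because $\ln(1+\sigma^2)\le\sigma$. For our random $s,t$ the expected difference is thus at most $2/(\Gamma k)$.

For accepted $i,j$ the logarithm is at least $E_{ij}^2/(2H^2)$. Let $v_i$ be the sum of $q_jE_{ij}^2$ over the accepted columns. Then

$$\mathbb E\sum_{i\text{ accepted}}p_iv_i\le\frac{4H^2}{\Gamma k}\le\frac{H^2}{100k}.$$

By (i), (iii) and Markov's inequality, with probability at least $1/2$ both of the following hold. The rejected columns have mass at most $\delta$, and at least half of the uncovered rows are accepted and have $v_i\le H^2/k$.

To identify such rows, draw $k$ fresh columns from $q$. For each accepted row, estimate the sum of $E_{ij}^2$ over the accepted draws, using $\tilde O(1)$ products with $E$. The terms lie in $[0,H^2]$ and the sum has mean $kv_i$. By Chernoff's bound, with high probability a threshold of order $H^2\log m$ passes every accepted row with $v_i\le H^2/k$, and passes only rows with $v_i=O(H^2\log m/k)$.

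Keep the round if at least half of the uncovered rows pass and the rejected columns have mass at most $\delta$. The passing rows are then covered by this round. With high probability $O(\log m)$ rounds cover every row, and at most $\log_2N+1$ of them are kept.

*The estimate.* Let $J$ be the set of columns accepted in all kept rounds, so that $q(J)\ge1/2$. Let $q_J$ be $q$ restricted to $J$. Let $\hat q$ be the empirical distribution of $k$ fresh draws from $q$, also restricted to $J$. Estimate $(Gq_J)_i$ by

$$(\tilde Gq_J)_i+(E\hat q)_i ,$$

using the round that covered $i$. This is unbiased, and Bernstein's inequality bounds the error by $O(H\log m/k)\le\eta/4$.

Repeat the whole construction on $q-q_J$, whose mass is at most $1/2$, and continue until the remaining mass is below $\eta/2$. The errors decrease geometrically, so the total error is at most $\eta$. ■

### 3.4. Precision

Each $d_i$ is a power of two that changes by a factor $m^{O(1)}$ per iteration, so it has $\tilde O(L)$ bits. The tableaux, Schur complements and inverses of Section 3.1 are stored exactly, with $O(\ell)$-bit numerators and denominators. The pivots of Lemma 3.2.1 are applied exactly to the unscaled tableau.

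The matrices $\bar Y$ in Lemma 3.1.2 and $H^{-1}$ in Lemma 3.2.2 require inverting positive definite matrices of condition number $2^{\tilde O(\ell)}$. By the logarithmic stability of recursive inversion [9], this can be done to $t$ correct bits with working precision $\tilde O(\ell+t)$, in the stated number of operations. The learning stage needs its real quantities only to within $m^{-O(1)}$, and its Taylor polynomials have degree $\tilde O(1)$. The tests for bad rows and the choice of $e_i$ have constant slack.

Taking $t=\tilde O(L)$ gives the coefficients of Step 3 to within $m^{-c_0}$. Rounding them changes $\gamma$ and the value of the game negligibly. The pair $(\tilde s,\tilde y)$ in the analysis is defined by the exact $\Pi$, so no infeasibility accumulates between iterations.

Section 3.3 needs only $\tilde O(1)$ bits per number. Store each $w_t$ by its vector of exponents, whose entries are $m^{O(1)}$. Rounding these exponents amounts to perturbing a linear term by $m^{-c_0}$, and rounding the input to a product has the same effect. Each level of Solve therefore adds a negligible term to the right side of (6). These terms are averaged within a level and added over the $O(1/\epsilon)$ levels. In Lemma 3.3.3, all thresholds and error bounds are at least $m^{-O(1)}$, so the same accuracy suffices. This completes the proof of the Theorem. ■
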